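\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cart}{\operatorname{CART}}
\newcommand{\oamb}[1]{\opt_{\operatorname{amb},r}(#1)}
\newcommand{\oweak}[1]{\opt_{\operatorname{weak}}(\cart_r(#1))}
\newcommand{\ostd}[1]{\opt_{\operatorname{std}}(#1)}
\newcommand{\ZZ}{\mathbb Z}

\begin{document}

\title{The order of the gap between delayed and batched inputs in mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two models of online learning in which the learner labels $r$ inputs per round and is told only whether the whole round was correct. The inputs arrive together in the $r$-input weak reinforcement model and one at a time in the delayed, ambiguous reinforcement model. For two labels, Feng, Geneson, Lee, and Slettnes showed that the largest ratio between the optimal mistake bounds is $2^{r(1\pm o(1))}$, and they asked for a sharper estimate. We prove that for $k$ labels and large $r$ it is $\Theta(k^r(\ln r)/r)$, with bounds that differ by a factor of $3+o(1)$ uniformly in $k$.

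We also show that the largest ratio between the mistake bound of either model and that of the standard model is $(1\pm o(1))k^r\ln(kr)$ as $r\to\infty$. In particular, the factor $\ln r$ in an upper bound of Auer and Long is necessary.
\end{abstract}

\section{Introduction}

In the mistake-bound model \cite{Littlestone}, an adversary hides a function from a known family $F$ of functions $X\to Y$, and a deterministic learner guesses its values on inputs chosen by the adversary. We write $k=|Y|$. In the standard model the true value is revealed after each guess, and $\ostd{F}$ denotes the best worst-case number of mistakes that a learner can guarantee.

Auer and Long \cite{AL} studied two variants with $r$ inputs per round. At the end of a round the learner hears \textit{yes} if every guess was right. Otherwise the learner hears \textit{no} and is charged one mistake. In the $r$-input weak reinforcement model the inputs are shown together, and the optimal mistake bound is written $\oweak{F}$. Here $\cart_r(F)$ consists of the maps $(x_1,\dots,x_r)\mapsto(f(x_1),\dots,f(x_r))$ on $X^r$ with $f\in F$. In the delayed, ambiguous reinforcement model each input may depend on the earlier guesses of its round, and the optimal bound is written $\oamb{F}$. We always have $\ostd{F}\le\oweak{F}\le\oamb{F}$.

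Let $\Gamma(k,r)$ be the supremum of $\oamb{F}/\oweak{F}$ over all families with $k$ labels, $|F|>1$, and a finite denominator. Feng, Geneson, Lee, and Slettnes \cite{FGLS} proved that $\Gamma(2,r)=2^{r(1\pm o(1))}$ and asked whether this can be sharpened. Their lower bound comes from non-decreasing functions. Their upper bound comes from the inequality $\oamb{F}\le 2^{r+1}\ln(2r)\ostd{F}$ of \cite{AL}, which Geneson and Tang \cite{GT} later improved by a factor of about $2$. To our knowledge, the best bounds so far are the resulting estimates
\[(1-o(1))\frac{2^r}{r}\le\Gamma(2,r)\le(1+o(1))\,2^r\ln r;\]
see \cite{GLT} for a more recent account of these models.

In Sections~\ref{s:general} and \ref{s:forest}, we show that neither estimate has the right order. Our main result, Theorem~\ref{t:main}, states that uniformly in $k\ge2$,
\[\left(\frac13-o(1)\right)\frac{k^r\ln r}{r}\le\Gamma(k,r)\le(1+o(1))\frac{k^r\ln r}{r}\qquad\text{as }r\to\infty.\]
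For $k=2$, this lowers the upper bound by a factor of $r$ and raises the lower bound by a factor of order $\ln r$.

The two models have also been compared with the standard model. For $r=1$, Long \cite{Long} showed that the largest ratio is $(1\pm o(1))k\ln k$ as $k\to\infty$, with a correction by Geneson \cite{Geneson}. For fixed $r$ and $k\to\infty$, the lower bound of \cite{FGLS} and the upper bound of \cite{GT} give $(1\pm o(1))k^r\ln k$ in both models. For $k=2$ and $r\to\infty$, the upper bound of \cite{GT} is $(1+o(1))2^r\ln r$, while the lower bounds known to us have order $2^r$.

In Section~\ref{s:std}, we close this gap, including the leading constant. For both models, the largest ratio to $\ostd{F}$ is $(1\pm o(1))k^r\ln(kr)$ as $r\to\infty$, uniformly in $k$. Section~\ref{s:future} lists some remaining questions.

Throughout, $r$ exceeds a large absolute constant and $q=\lceil\ln r\rceil$. All further asymptotic notation refers to $r\to\infty$ and is uniform in $k\ge 2$ and in $F$. The \emph{pattern} of a function in a round is its tuple of values on the $r$ inputs. For $V\subseteq F$ we write $V_{x\to y}=\{f\in V:f(x)=y\}$. All of our learners ignore rounds in which they make no mistake.

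\section{Bounds for arbitrary families}\label{s:general}

In this section, we prove the upper bound on $\Gamma(k,r)$ by comparing both mistake bounds with a rank. The rank, and the decomposition in the proof of Theorem~\ref{t:ambrank}, are modeled on Morley rank and degree \cite{Morley}. Ghazi, Golowich, Kumar, and Manurangsi \cite{GGKM} used a related notion of irreducibility for the Littlestone dimension.

\begin{dfn}
A finite collection of nonempty subfamilies of $F$ is \emph{separated} if, for any $n\ge1$ of them, there are at most $n-1$ inputs such that any two functions from different chosen subfamilies disagree on one of these inputs.

Every nonempty $V\subseteq F$ has rank at least $0$. It has rank at least $\ell+1$ if it contains $q$ separated subfamilies of rank at least $\ell$. The \emph{rank} $\rho(V)$ is the supremum of the $\ell$ for which $V$ has rank at least $\ell$.
\end{dfn}

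\begin{remark}\label{r:sep}
Rank is monotone under inclusion, and the following hold.
\begin{itemize}
\item[(a)] A subcollection of a separated collection is separated.
\item[(b)] Nonempty subfamilies that take pairwise disjoint sets of values at one input are separated.
\item[(c)] Replacing each member of a separated collection by a separated collection of its own subfamilies gives a separated collection.
\end{itemize}
For (c), suppose that $n$ of the new members are chosen, with $n_1,\dots,n_g\ge1$ of them coming from $g$ different old members. Then $(g-1)+\sum_i(n_i-1)=n-1$ inputs suffice.
\end{remark}

\subsection{An upper bound on $\oamb{F}$}

The next lemma is an abstract form of the weighted voting strategy of \cite{AL,LW,Long}, using the successive votes of \cite{GT}.

\begin{lem}\label{l:vote}
Let $\mathcal V$ be a collection of subfamilies of $F$ with weights $\omega(V)\ge1$, and suppose that $F$ is covered by members of $\mathcal V$ of total weight at most $\Omega$. Suppose also that for all $V\in\mathcal V$ and $x\in X$ there is a label $y_V(x)$ such that $\{f\in V:f(x)\ne y_V(x)\}$ is covered by members of $\mathcal V$ of total weight at most $\omega(V)/(qr)$. Then
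\[\oamb{F}\le\frac{q}{q-1}\min(k^r\ln\Omega,\ \Omega).\]
\end{lem}

\begin{proof}
The learner keeps a list of members of $\mathcal V$ whose union contains the hidden function, starting from the given cover. On input $x_i$, each entry $V$ that voted for all earlier guesses of the round votes for $y_V(x_i)$, and the learner guesses a label of greatest weight. The entries that voted for all $r$ guesses carry at least a $k^{-r}$ fraction of the total weight. In particular there is such an entry, so they carry weight at least $1$.

After a \textit{no}, the learner replaces each such $V$ by the covers of the $r$ sets $\{f\in V:f(x_i)\ne y_V(x_i)\}$. The hidden function remains covered, and the replacements for $V$ weigh at most $\omega(V)/q$ in total. So after $t$ mistakes, the total weight is at most both $\Omega e^{-(1-1/q)t/k^r}$ and $\Omega-(1-1/q)t$. It is also at least $1$, which gives the result.
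\end{proof}

\begin{thm}\label{t:ambrank}
Let $\beta=q+q^4r$. If $\rho(F)$ is finite, then
\[\oamb{F}\le\frac q{q-1}\min\left(k^r(\rho(F)+1)\ln\beta,\ \beta^{\rho(F)+1}\right).\]
\end{thm}

\begin{proof}
Call a nonempty $V\subseteq F$ \emph{indivisible} if for each $x$, at most one of the nonempty sets $V_{x\to y}$ has rank $\rho(V)$.

Every nonempty $V$ is a union of fewer than $q$ indivisible subfamilies of rank $\rho(V)$. To see this, start with the single piece $V$. If a piece $U$ is not indivisible, there are $x$ and $y$ such that $U_{x\to y}$ and $U\setminus U_{x\to y}$ both have rank $\rho(V)$, and we replace $U$ by these two sets. By Remark~\ref{r:sep} the pieces stay separated, so their number never reaches $q$.

Let $\mathcal V$ consist of the indivisible subfamilies, with $\omega(V)=\beta^{\rho(V)}$. Then $F$ has a cover of weight at most $q\beta^{\rho(F)}\le\beta^{\rho(F)+1}$. Fix $V\in\mathcal V$ of rank $\ell$ and an input $x$, and let $y_V(x)$ maximize the rank among the nonempty sets $V_{x\to y}$. Every other nonempty $V_{x\to y}$ has rank $\ell-t$ for some $t\ge1$.

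If $q^t$ of the sets $V_{x\to y}$ have rank at least $j$, then their union has rank at least $j+t$. This follows by induction on $t$: divide them into $q$ equal groups and apply Remark~\ref{r:sep}(b) to the unions of the groups. Hence fewer than $q^{t+1}$ of the sets $V_{x\to y}$ have rank $\ell-t$. Decomposing each of them into indivisible pieces, we cover $\{f\in V:f(x)\neq y_V(x)\}$ with weight at most
\[\sum_{t\ge1}q^{t+1}\cdot q\cdot\beta^{\ell-t}=\frac{q^3\beta^\ell}{\beta-q}=\frac{\omega(V)}{qr}.\]
Now apply Lemma~\ref{l:vote}.
\end{proof}

\subsection{A lower bound on $\oweak{F}$}

Next we give an adversary strategy that earns about $r$ mistakes per unit of rank.

\begin{thm}\label{t:weakrank}
For every nonempty $F$, we have $\oweak{F}\ge(q-1)\lfloor r/q\rfloor\,(\rho(F)-\log_2r)$.
\end{thm}

\begin{proof}
Let $m=\lfloor r/q\rfloor$ and $j=\lceil\log_qm\rceil\le\log_2r$. We may assume that $\rho(F)\ge j$. Fix an integer $\ell$ with $j\le\ell\le\rho(F)$. By Remark~\ref{r:sep}(c), $F$ contains $q^j\ge m$ separated subfamilies of rank at least $\ell-j$. The adversary keeps $m$ of them.

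Suppose that the adversary holds $m$ separated subfamilies of rank at least $i\ge1$, all of whose functions are consistent with the feedback so far. They refine these into $qm\le r$ separated subfamilies of rank at least $i-1$, and choose $r$ inputs (with repetition if necessary) that tell these subfamilies apart. They present the same inputs for $(q-1)m$ rounds and always say \textit{no}. Each guess matches functions in at most one subfamily, so at least $m$ subfamilies lose no function. The adversary keeps $m$ of those.

This step can be performed $\ell-j$ times, forcing $(q-1)m(\ell-j)$ mistakes.
\end{proof}

The two strategies together give the upper half of the main result.

\begin{thm}\label{t:gapupper}
We have $\Gamma(k,r)\le(1+o(1))k^r(\ln r)/r$.
\end{thm}

\begin{proof}
Let $|F|>1$ and $\oweak{F}<\infty$, so that $\rho(F)$ is finite by Theorem~\ref{t:weakrank}. Note that $\ln\beta=(1+o(1))\ln r$. If $\rho(F)\ge(\log_2r)^2$, then Theorems~\ref{t:ambrank} and \ref{t:weakrank} give
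\[\oamb{F}\le(1+o(1))k^r\rho(F)\ln r\quad\text{and}\quad\oweak{F}\ge(1-o(1))r\rho(F).\]
Otherwise, Theorem~\ref{t:ambrank} gives $\oamb{F}\le2^{O((\ln r)^3)}=o(k^r/r)$, while $\oweak{F}\ge1$.
\end{proof}

\section{Bounds for forest families}\label{s:forest}

In this section, we construct a family that matches Theorem~\ref{t:gapupper} up to a factor of $3+o(1)$. We say that a node of a rooted tree is \emph{below} $v$ if it is $v$ or a descendant of $v$.

\begin{dfn}\label{d:forest}
Let $Y=\ZZ_k$. Fix a finite set $E$ and integers $h\ge2$, $1\le s\le k-1$, and $d,Q\ge1$. For each $a\in E$, take a complete $hs$-ary tree of depth $d$, which we also call $a$. Index the children of each internal node by $\{1,\dots,h\}\times\{1,\dots,s\}$. An \emph{input} consists of
\begin{itemize}
\item a \emph{base label} $z(a)\in\ZZ_k$ for every $a\in E$;
\item a \emph{residue} $t\in\{0,\dots,Q-1\}$ and a set $S\subseteq E$ of \emph{touched} trees;
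\item for every $a\in S$, distinct \emph{marked} nodes $v_{a,1},\dots,v_{a,s}$ of $a$, whose common depth is positive and congruent to $t$ modulo $Q$. This depth may depend on $a$.
\end{itemize}
A leaf $w$ of the tree $a$ defines a function on inputs. Its value is $z(a)+\sigma$ if $a\in S$ and $w$ is below $v_{a,\sigma}$, and $z(a)$ if $w$ is below no marked node. A \emph{forest family} consists of all these functions, restricted to some set of inputs. We identify the functions with the leaves.
\end{dfn}

\begin{dfn}
Let $F_{k,r}$ be the forest family with
\[s=1,\quad h=\lfloor r/100\rfloor,\quad G=k^{4h},\quad Q=G^4,\quad d=k^{2r},\quad n=\left\lfloor\sqrt{Gk^{r-h}}\right\rfloor-GQ^2,\]
and $E=\{0,\dots,n-1\}^2$. Put $\chi_t(a_1,a_2)=a_1+ta_2\in\ZZ$. The domain of $F_{k,r}$ consists of the inputs for which $|S|\le G$ and $\chi_t$ is constant on $S$, where $t$ is the residue of the input.
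\end{dfn}

Each $\chi_t$ takes at most $Qn$ values. As in universal hashing \cite{CW}, two distinct trees have the same value of $\chi_t$ for at most one $t$. Since $GQ^2=k^{36h}=o(k^{r/2})$ and $n(n+GQ^2)\le Gk^{r-h}$, we have
\begin{equation}\label{e:size}
|E|=(1-o(1))Gk^{r-h}=o(d)\qquad\text{and}\qquad |E|/G+Q^2n\le k^{r-h}.
\end{equation}

The idea is that marks protect a tree from being eliminated by a single guess. In the delayed model, the adversary can wait to see which trees the guess might match and then protect just those. When the inputs arrive together, the learner can eliminate most trees outright, and there are very few depths at which one input can mark two of the survivors.

\subsection{An upper bound on $\oweak{F_{k,r}}$}

The learner will move down the forest one level at a time, using the following game.

\begin{lem}\label{l:piles}
Consider $M$ piles with nonnegative integer sizes $c_p$. In each move, an opponent names integers $0\le c'_p\le c_p$ with $\sum_pc'_p\le r$, and a player then picks one pile $p$ and reduces its size to $c'_p$. The player can ensure that for some $u\ge0$, the total size after $M+u$ moves is at most $3r-u$.
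\end{lem}

\begin{proof}
Let $T_i=i(i+1)/2$, and let $\phi(c)$ be the number of $i\ge1$ with $T_i\le c$. In each of the first $M$ moves, the player picks the pile with the least $c'_p$ among those not yet picked. When $m$ such piles remain, the new size is at most $r/m$. So at most $r/T_i$ piles are left with size at least $T_i$, and after these moves
\[\sum_p\phi(c_p)\le\sum_{i\ge1}\frac r{T_i}=2r.\]

The player continues as long as $\sum_pc_p>r+\sum_p\phi(c_p)$. In such a position, some $p$ has $c_p-c'_p>\phi(c_p)$, and the player picks it. This decreases $\phi(c_p)$, because $\phi(c'_p)=\phi(c_p)=i$ would give $T_i\le c'_p\le c_p\le T_i+i$. Thus the player stops after some number $u\le 2r$ of further moves, and at that time $\sum_pc_p\le r+(2r-u)$.
\end{proof}

\begin{thm}\label{t:forestweak}
We have $\oweak{F_{k,r}}\le(3r+o(1))d$.
\end{thm}

\begin{proof}
In a given round, define the \emph{default pattern} of a node $p$ as follows. Its $i$th entry is the base label that the $i$th input gives to the tree of $p$, plus $1$ if $p$ is below a node marked by that input. A leaf below $p$ has this pattern unless it is below a marked node deeper than $p$.

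\emph{Eliminating trees.} Let $P=rG$. While more than $P$ trees might contain the hidden leaf, one of them is touched by none of the $r$ inputs. The learner guesses the default pattern of its root, and a mistake eliminates that tree. After at most $|E|$ mistakes, a set $E_0$ of at most $P$ trees remains. From now on we disregard all other trees and their marks.

Call a residue $t$ \emph{bad} if $\chi_t$ is not injective on $E_0$. There are at most $\binom P2$ bad residues, and an input whose residue is not bad marks at most one node. The \emph{checkpoints} are the depths $0$ and $d$ and all depths whose residue modulo $Q$ is bad. Since $Q$ divides $d$, there are at most $P^2d/Q$ positive checkpoints.

Call a set of nodes a \emph{cover} if the hidden leaf is known to be below one of them. The roots form a cover of size at most $P$ at depth $0$. Let $j_0<j_1$ be consecutive checkpoints, and suppose that the learner has a cover $L_{j_0}$ of at most $2rP$ nodes at depth $j_0$. The next two steps produce such a cover at depth $j_1$.

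\emph{Descending.} The learner keeps a set $D$ of nodes at depth $j_1$, which is initially empty. For $j=j_0,\dots,j_1-1$, stage $j$ begins with a set $L_j$ of nodes at depth $j$ such that $L_j\cup D$ is a cover. For each $p\in L_j$, the learner keeps a set $C_p$ of children of $p$, initially all of them, such that $D\cup\bigcup_pC_p$ is a cover.

In a round of stage $j$, call a marked node \emph{near} if its depth is strictly between $j$ and $j_1$. No such depth has a bad residue, so there are at most $r$ near nodes. Let $C'_p$ consist of the members of $C_p$ that have a near node below them. Then $\sum_p|C'_p|\le r$. The learner picks $p$ by the strategy of Lemma~\ref{l:piles}, with $c_p=|C_p|$ and $c'_p=|C'_p|$, and guesses the default pattern of $p$.

After a mistake, the learner replaces $C_p$ by $C'_p$. They also add to $D$ every node of depth $j_1$ in the tree of $p$ that has a marked node below it. There are at most $r$ such nodes, since each input marks at most one node per tree. The result is still a cover. Indeed, a leaf that is below a node of $C_p\setminus C'_p$ and below none of the added nodes is below no marked node deeper than $p$, so it has the rejected pattern.

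When the strategy of Lemma~\ref{l:piles} stops, put $L_{j+1}=\bigcup_pC_p$. Then $|L_{j+1}|\le3r$, and the stage had at most $|L_j|-|L_{j+1}|+3r$ mistakes. Summing over $j$, the descent costs at most
\[2rP+3r(j_1-j_0)\le5rd\]
mistakes. It ends with a cover $L=L_{j_1}\cup D$ at depth $j_1$, of size at most $3r+5r^2d\le8r^2d$.

\emph{Shrinking the cover.} Suppose that $|L|>2rP$. A round marks at most $rP$ nodes, so at least half of the nodes of $L$ have no marked node below them. Within one tree, the default pattern of a node is determined by the deepest marked node that it is below, or by the absence of one. Hence there are at most $P(r+1)$ default patterns in all.

The learner can therefore guess a pattern that is shared by all leaves below at least $|L|/(2P(r+1))$ nodes of $L$, and delete these nodes after a mistake. Since $L$ never becomes empty, at most $2P(r+1)\ln(8r^2d)$ mistakes occur before $|L|\le2rP$.

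\emph{The total.} At depth $d$ there are at most $2rP$ candidate leaves, and each further mistake can eliminate one of them. The total number of mistakes is thus at most
\[|E|+3rd+\frac{P^2d}{Q}\left(2rP+2P(r+1)\ln(8r^2d)\right)+2rP.\]
Since $P^3/Q=r^3/G$, the third term is $O(dr^5(\ln k)/k^{4h})=o(d)$. The first and last terms are also $o(d)$.
\end{proof}

\subsection{A lower bound on $\oamb{F_{k,r}}$}

We begin with two lemmas that will be used again in Section~\ref{s:std}. The first applies to any forest family, in either $r$-input model.

\begin{dfn}
A \emph{position} consists of a set of \emph{active} trees and, for each active tree $a$, an internal node $u_a$ and a set $C_a$ of at least two children of $u_a$. Let $j_a$ be the depth of these children, and let $t_a$ be its residue modulo $Q$. A guess \emph{hits} a node if it is the pattern of a leaf below that node.

A way for the adversary to choose the inputs of a round is \emph{$\lambda$-balanced} at the position if, however the learner plays, the guess hits at most one node of each $C_a$, and the sum of $1/|C_a|$ over the trees $a$ for which a node of $C_a$ is hit is at most $\lambda$.
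\end{dfn}

\begin{lem}\label{l:potential}
If the adversary has a $\lambda$-balanced round at every position, then they can force at least $|E|d(\ln(hs)-1)/\lambda$ mistakes.
\end{lem}

\begin{proof}
Initially every tree is active, $u_a$ is its root, and $C_a$ contains all children of the root. While some tree is active, the adversary plays a $\lambda$-balanced round, says \textit{no}, and deletes the hit nodes from the sets $C_a$. Suppose that only one node remains in $C_a$. If that node is a leaf, then $a$ becomes inactive. Otherwise that node becomes $u_a$, and $C_a$ becomes the set of all its children.

Each tree that was active at the start of a round retains a node all of whose leaves are consistent with every answer so far. Hence the answers are legal.

Let $H_m=1+\frac12+\dots+\frac1m$ and
\[\Phi=\sum_{a\text{ active}}\left((d-j_a)(H_{hs}-1)+H_{|C_a|}-1\right).\]
Deleting a node from $C_a$ lowers $\Phi$ by $1/|C_a|$. Moving $u_a$ or deactivating $a$ does not change $\Phi$. So $\Phi$ falls by at most $\lambda$ per round. It starts at $|E|d(H_{hs}-1)\ge|E|d(\ln(hs)-1)$ and is $0$ when no tree is active.
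\end{proof}

The second lemma is a second moment estimate of the kind used in \cite{FGLS,Geneson,Long}.

\begin{lem}\label{l:load}
Let $S$ be a finite set, and let $U_a\subseteq\ZZ_k^m$ be nonempty for each $a\in S$. There are vectors $z_a\in\ZZ_k^m$ such that for every $y\in\ZZ_k^m$,
\[\sum_{a:\ y\in z_a+U_a}\frac1{|U_a|}\le\frac{|S|}{k^m}+\sqrt{|S|}.\]
\end{lem}

\begin{proof}
Choose the $z_a$ independently and uniformly, and call the left side $R_y$. It is a sum of $|S|$ independent variables in $[0,1]$, each with mean $k^{-m}$, so its variance is at most $|S|k^{-m}$. Thus $\sum_y(R_y-|S|k^{-m})^2$ has expectation at most $|S|$. Any choice of the $z_a$ for which this sum is at most $|S|$ works.
\end{proof}

\begin{thm}\label{t:forestamb}
We have $\oamb{F_{k,r}}\ge(1-o(1))k^rd\ln r$.
\end{thm}

\begin{proof}
Fix a position. Sort the active trees into at most $Q^2n$ classes according to the pair $(t_a,\chi_{t_a}(a))$. Cut each class into groups of size $G$ and at most one smaller group. By \eqref{e:size} there are at most $k^{r-h}$ groups, so we can give them distinct addresses in $\ZZ_k^{r-h}$.

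The first $r-h$ inputs of the round touch no tree, and their base labels on each active tree spell out the address of its group. After the learner answers these inputs, at most one group $S$ has an address that matches the guesses. No active tree outside $S$ can be hit. If there is no such group, the adversary finishes the round arbitrarily.

Otherwise, let $e_1,\dots,e_h$ be the unit vectors of $\ZZ_k^h$. For $a\in S$, let $U_a$ be the set of $e_i$ such that child $(i,1)$ of $u_a$ lies in $C_a$, and take vectors $z_a$ from Lemma~\ref{l:load}. The $i$th of the remaining $h$ inputs touches exactly the trees of $S$. It gives each $a\in S$ the $i$th entry of $z_a$ as its base label and marks child $(i,1)$ of $u_a$. All unspecified base labels are $0$. These inputs are in the domain, because $|S|\le G$ and the trees of $S$ lie in one class.

On these $h$ inputs, every leaf below child $(i,1)$ of $u_a$ has the values $z_a+e_i$. So a guess that ends in $y\in\ZZ_k^h$ hits at most one node of $C_a$, and it does so only if $y\in z_a+U_a$. The round is therefore $\lambda$-balanced with
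\[\lambda=Gk^{-h}+\sqrt G=(1+k^{-h})Gk^{-h}.\]
By \eqref{e:size}, we have $|E|/\lambda=(1-o(1))k^r$. Since $\ln h-1=(1-o(1))\ln r$, Lemma~\ref{l:potential} completes the proof.
\end{proof}

Theorems~\ref{t:gapupper}, \ref{t:forestweak}, and \ref{t:forestamb} now give our main result.

\begin{thm}\label{t:main}
As $r\to\infty$, uniformly in $k\ge2$, the supremum $\Gamma(k,r)$ of $\frac{\oamb{F}}{\oweak{F}}$ over families with $k$ labels satisfies
\[\left(\frac13-o(1)\right)\frac{k^r\ln r}{r}\le\Gamma(k,r)\le(1+o(1))\frac{k^r\ln r}{r}.\]
\end{thm}

\section{Comparing both models to $\ostd{F}$ for large $r$}\label{s:std}

In this section, we find the leading term of the largest ratio between each of the two mistake bounds and $\ostd{F}$. The upper bound is the argument of Geneson and Tang \cite{GT}, which we record in a form that is uniform in $k$. The new part is the matching lower bound.

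\begin{thm}\label{t:stdupper}
If $\ostd{F}$ is finite, then $\oamb{F}\le(1+o(1))k^r\ln(kr)\ostd{F}$.
\end{thm}

\begin{proof}
Give each nonempty $V\subseteq F$ the weight $\omega(V)=(qkr)^{\ostd{V}}$. For each $x$, at most one nonempty $V_{x\to y}$ has $\ostd{V_{x\to y}}=\ostd{V}$. Otherwise the adversary could gain an extra mistake by presenting $x$ and revealing one of two such labels that differs from the guess. Let $y_V(x)$ be this label if it exists, and any label otherwise. The other nonempty sets $V_{x\to y}$ weigh at most $\omega(V)/(qr)$ in total, so Lemma~\ref{l:vote} applies with $\Omega=\omega(F)$.
\end{proof}

\begin{dfn}
Let $F'_{k,r}$ be the forest family with
\[s=k-1,\quad Q=4q^5,\quad h=\lfloor r/Q\rfloor,\quad |E|=k^{4r},\quad d=k^{2r},\]
whose domain consists of all inputs from Definition~\ref{d:forest}.
\end{dfn}

\begin{thm}\label{t:primeweak}
We have $\oweak{F'_{k,r}}\ge(1-o(1))k^rd\ln(kr)$.
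\end{thm}

\begin{proof}
Fix a position, and index $Qh$ of the $r$ inputs of the round by the pairs $(t,i)$ with $0\le t<Q$ and $1\le i\le h$. Input $(t,i)$ has residue $t$ and touches the active trees with $t_a=t$. In each of them, it takes $v_{a,\sigma}$ to be child $(i,\sigma)$ of $u_a$. The other inputs touch no tree.

Let $z_a\in\ZZ_k^r$ list the base labels of an active tree $a$, and let $e_{(t,i)}$ denote the unit vector of coordinate $(t,i)$. Every leaf below child $(i,\sigma)$ of $u_a$ has the pattern $z_a+\sigma e_{(t_a,i)}$, and different children give different patterns. Choose the $z_a$ by Lemma~\ref{l:load}, where $U_a$ consists of the vectors $\sigma e_{(t_a,i)}$ for the children in $C_a$. The round is then $\lambda$-balanced with
\[\lambda=|E|k^{-r}+\sqrt{|E|}=(1+k^{-r})|E|k^{-r}.\]
Since $\ln(hs)\ge\ln(kr)-O(\ln\ln r)$, the result follows from Lemma~\ref{l:potential}.
\end{proof}

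To learn $F'_{k,r}$ in the standard model, we treat the trees as experts. A direct application of weighted majority \cite{LW} gives about $2d$ mistakes, and we use the residues to remove the factor of $2$.

Each tree $a$ keeps a node $p_a$, initially its root, and a \emph{counter} $\ell_a$, initially $0$. It predicts $z(a)+\sigma$ if it is touched and $p_a$ is below $v_{a,\sigma}$, and it predicts $z(a)$ if $p_a$ is below no marked node. We say that $a$ \emph{errs} if its prediction is wrong in a round where the learner makes a mistake. When $a$ errs on an input with residue $t$, its counter moves to the least larger integer that is congruent to $t$ modulo $Q$. If in addition $a$ is touched and the revealed label is $z(a)+\sigma$ with $1\le\sigma\le s$, then $p_a$ becomes $v_{a,\sigma}$.

\begin{remark}\label{r:counter}
If $a$ contains the hidden leaf, then that leaf is always below $p_a$, and $\ell_a$ is at most the depth of $p_a$. Indeed, while this holds, $a$ can err only when the hidden leaf is below a marked node deeper than $p_a$. That node becomes $p_a$, and its depth exceeds the old counter and is congruent to $t$. In particular, this tree always has $\ell_a\le d$.
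\end{remark}

\begin{lem}\label{l:epoch}
Let $K=q^2$, and let $\pi$ be a probability distribution on $E$. From any state, the learner can play so that $\sum_a\pi(a)\ell_a$ increases by at least $(1-4/q)K$ within at most $K$ mistakes.
\end{lem}

\begin{proof}
To \emph{follow} a set $Z\subseteq E$ means to guess a label of greatest $\pi$-weight among the predictions of the trees in $Z$. If this guess is wrong, then trees in $Z$ of weight at least $\pi(Z)/2$ err.

Let $\tau_i$ be the residue of the input at the $i$th mistake. For $i\ge2$, let $\Delta_i\in\{1,\dots,Q\}$ be congruent to $\tau_i-\tau_{i-1}$ modulo $Q$. Divide the mistakes into $q$ blocks of $q$ consecutive mistakes. After $i-1$ mistakes, the learner plays as follows.
\begin{itemize}
\item[(1)] If $i\ge2$ and a mistake on the current input would give $\Delta_i\ge4qK$, follow the set of trees that erred at mistake $i-1$. Stop if this guess is wrong.
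\item[(2)] Otherwise, let $Z$ be the set of trees that have not yet erred in the block containing $i$. Follow $Z$ if $\pi(Z)>1/q$, and follow $E$ if not.
\end{itemize}
At every mistake under rule (2), trees of weight at least $1/(2q)$ err. So if mistake $i$ occurs under rule (1), then trees of weight at least $1/(4q)$ err at both mistakes $i-1$ and $i$. Each of their counters gains $\Delta_i\ge4qK$ at mistake $i$, so the sum increases by at least $K$.

Now suppose that all $K$ mistakes occur under rule (2). Then $\Delta_2+\dots+\Delta_K<4qK^2=Q$. If a tree errs at mistakes $i<i'$, then the gain in its counter from just after mistake $i$ to just after mistake $i'$ is positive and congruent to $\Delta_{i+1}+\dots+\Delta_{i'}$. It is therefore at least this sum, which is at least $i'-i$.

Within a block, each mistake at least halves $\pi(Z)$ until $\pi(Z)\le1/q$. As $2^{-q}\le1/q$, every block ends with $\pi(Z)\le1/q$. Hence trees of weight at least $1-2/q$ err in both the first and the last block, and each of their counters gains at least $K-2q$. The sum increases by at least $(1-2/q)^2K\ge(1-4/q)K$.
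\end{proof}

\begin{thm}\label{t:primestd}
We have $\ostd{F'_{k,r}}\le(1+o(1))d$.
\end{thm}

\begin{proof}
Let $\eta=1/(qKQ)$ and $\Psi=\sum_ae^{-\eta\ell_a}$. The learner runs the strategy of Lemma~\ref{l:epoch} repeatedly, setting $\pi(a)=e^{-\eta\ell_a}/\Psi$ at the start of each run. During one run, each counter gains some amount $g_a\le KQ$, so
\[e^{-\eta g_a}\le1-\eta g_a+(\eta g_a)^2\le1-(1-1/q)\eta g_a.\]
A completed run therefore multiplies $\Psi$ by at most $e^{-(1-5/q)\eta K}$. Initially $\Psi=|E|$, and $\Psi\ge e^{-\eta d}$ at all times by Remark~\ref{r:counter}. Allowing for one unfinished run, the number of mistakes is at most
\[K+\frac{d+\eta^{-1}\ln|E|}{1-5/q}=q^2+\frac{d+16q^8r\ln k}{1-5/q}=(1+o(1))d.\qedhere\]
\end{proof}

Since $\oweak{F}\le\oamb{F}$, Theorems~\ref{t:stdupper}, \ref{t:primeweak}, and \ref{t:primestd} determine both ratios.

\begin{thm}\label{t:std}
Over all families $F$ with $k$ labels and $0<\ostd{F}<\infty$, the suprema of
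\[\frac{\oweak{F}}{\ostd{F}}\qquad\text{and}\qquad\frac{\oamb{F}}{\ostd{F}}\]
are both $(1\pm o(1))k^r\ln(kr)$ as $r\to\infty$, uniformly in $k\ge2$.
\end{thm}

\section{Future Work}\label{s:future}

Theorem~\ref{t:main} does not determine the leading constant. Does $r\,\Gamma(k,r)/(k^r\ln r)$ converge as $r\to\infty$, and if so, to which number in $[1/3,1]$? Our proofs also require $r$ to be large, so they do not give the growth of $\Gamma(k,r)$ in $k$ for small values such as $r=2$.

The families $F_{k,r}$ and $F'_{k,r}$ use trees whose depth is exponential in $r$. It would be interesting to find the least value of $\ostd{F}$ for which the ratios in Theorems~\ref{t:main} and \ref{t:std} can be attained up to a constant factor.

\end{document}
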